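\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\size}{size}

\title{The Approximate Linearization Complexity of Pseudo-Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walter proved that almost every function $f:\{0,1\}^n\to[0,1]$ needs $2^n-n-1$ Boolean functions in an exact linearization, and he proposed to study approximate ones.
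We determine how much a pointwise error $\eps$ saves when the Boolean functions are products of potentially complemented variables.
If $\ln(1/\eps)$ grows faster than $\ln^2 n$ and slower than $n$, then $(1+o(1))\,2^n\ln(1/\eps)/(n\ln\frac32)$ products suffice for every $f$ and are necessary for a uniformly random $f$ with high probability.
For fixed $\eps\le 1/100$, the worst-case number lies between $\Omega(2^n/n)$ and $O(2^n\ln^2 n/n)$.
Walter's bound remains valid up to a factor $1-o(1)$ precisely when $\eps=2^{-\omega(n)}$.
\end{abstract}

\section{Introduction}

Let $\G$ be a family of Boolean functions.
Walter~\cite{Walter} defines the \emph{linearization complexity} $\lc_\G(f)$ of $f:\{0,1\}^n\to\R$ as the least $k$ for which $f$ is an affine function plus a linear combination of $k$ members of $\G$.
It counts the auxiliary binary variables of an integer program that models $f$.
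He considers the family $\Mon$ of monomials, the family $\B$ of all Boolean functions, and the intermediate family $\C$ of \emph{products}
\[
  g_{I,J}(x)=\prod_{i\in I}x_i\prod_{j\in J}(1-x_j),\qquad I\cap J=\varnothing .
\]
Products are the indicator functions of subcubes. Like monomials, they can be modeled with at most $n+2$ inequalities each.

For all three families, the functions with $\lc_\G(f)<2^n-n-1$ form a null set~\cite[Theorem~6]{Walter}.
Two of the open problems in~\cite{Walter} ask for bounding techniques for $\C$ and for small linearizations of functions close to $f$.
We address both by studying
\[
  \lc^\eps_\G(f):=\min\{\lc_\G(f') : |f(x)-f'(x)|\le\eps \text{ for all } x\in\{0,1\}^n\}
\]
for $f$ with values in $[0,1]$.
The two extreme families are easy to handle.
Binary expansion of the values gives $\lc_\B^\eps(f)\le\lceil\log_2(1/\eps)\rceil$, while a volume argument shows that a random $f$ needs $(1-o(1))2^n$ monomials whenever $\eps\to0$.
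For $\C$, the relevant parameter is
\[
  \beta:=\frac{\ln(1/\eps)}{n\ln(3/2)} .
\]
For every fixed $\gamma>0$ we prove
\begin{equation}\label{eq_main}
  \frac{\beta}{1+\beta}-O\Big(\frac1n\Big)\;\le\;\frac{\lc_\C^\eps(f)}{2^n}\;\le\;(1+\gamma)(1-e^{-\beta})+O\Big(\frac{\ln^2 n}{n}\Big).
\end{equation}
The upper bound holds for every $f$, and the lower bound holds with high probability for a uniformly random $f$.
The ratio of $1-e^{-\beta}$ to $\beta/(1+\beta)$ is always below $1.3$, and it tends to $1$ as $\beta\to0$ and as $\beta\to\infty$.
The lower bound is a standard volume estimate (compare~\cite{AT}), so the main contribution is the construction.

Up to the affine part, $\lc_\C^\eps$ is known in complexity theory as approximate generalized sparsity.
For Boolean $f$, Chattopadhyay, Dahiya and Lovett~\cite{CDL} relate its logarithm polynomially to that of the exact quantity, up to factors polylogarithmic in $n$.
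Extremal bounds for approximation in the Fourier basis appear in~\cite{OS}.
Savings over $2^n$ terms are also known for other ways of combining products.
Every Boolean function is a sum modulo $2$ of $O(2^n\ln n/n)$ products~\cite{Kirichenko}, and it agrees on most inputs with a disjunction of $O(2^n/\ln n)$ products~\cite{BT}.
These two results do not control the pointwise error of a real sum, and we know of no earlier bound on $\lc_\C^\eps$ that saves a power of $n$ for all $f$.

In information theory, sparse regression codes approximate Gaussian vectors at the optimal rate by choosing terms one after another~\cite{VST}.
We follow this plan, and we project out the terms already chosen, as in orthogonal matching pursuit~\cite{PRK}.
However, those codes use a dictionary with independent Gaussian entries, whereas $\C$ is fixed and its condition number is exponential in $n$.
To repair the condition number we use subcubes through random centers, a device suggested by Ellis's construction of irredundant families of subcubes~\cite{Ellis}.
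In place of the randomness of the dictionary we use an entropy estimate and a version of Marton's transportation inequality~\cite{Marton} for frames.

\paragraph{Example.}
Suppose that values in $[0,1]$ are prescribed at the $n$ unit vectors.
Let $J_i$ be the set of those $j$ for which the $i$-th binary digit of the $j$-th value is $0$.
Then $\sum_{i=1}^b2^{-i}g_{\varnothing,J_i}$ matches all $n$ values up to $2^{-b}$.
Thus the choice of one product can encode $n$ digits.
The difficulty is that these products may also change exponentially many other values.
According to~\eqref{eq_main}, one can nevertheless encode about $n\log_2(3/2)$ digits per product on the whole cube, provided that $\ln^2n\ll b\ll n$.

\paragraph{Outline.}
Section~\ref{sec_basic} contains the precise statements, the lower bound and two facts about inner products with members of $\C$.
In Section~\ref{sec_frame} we build a frame from products.
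In Section~\ref{sec_approx} we approximate Gaussian vectors in such frames and deduce the upper bound.
Section~\ref{sec_open} lists the remaining gaps.

\section{Basic results}\label{sec_basic}

Throughout, $M:=2^n$.
We write $V_n$ for the space of functions $\{0,1\}^n\to\R$, with $\ip{f}{g}=\sum_xf(x)g(x)$ and the associated norm $\|\cdot\|$.
The set of the $3^n$ products in $V_n$ is $\C_n$.
A \emph{random function} has independent values, each uniform in $[0,1]$.

\paragraph{Random functions.}
We start with the lower bound.

\begin{proposition}\label{thm_lower}
Suppose that $\G$ has $Me^L$ members in $V_n$, where $L\ge0$, and that these include $1,x_1,\dots,x_n$.
Let $b:=\ln(1/\eps)>4$.
With probability at least $1-e^{-M}$, a random function $f$ satisfies
\[
  \lc_\G^\eps(f)\ge\frac{b-4}{b+L}\,M-n-1 .
\]
\end{proposition}

\begin{proof}
Let $k:=\lfloor M(b-4)/(b+L)\rfloor$.
If the bound fails, then $f$ has Euclidean distance at most $\eps\sqrt M$ from the span $U$ of some $k$ members of $\G$.
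There are $\binom{Me^L}{k}\le e^{M+kL}$ choices for these members.

A $j$-dimensional ball of radius $\sqrt M$ has volume at most $e^{M/2}(2\pi)^{j/2}$, as one sees by integrating the standard Gaussian density over it.
The projections of $f$ onto $U$ and $U^\perp$ have norms at most $\sqrt M$ and $\eps\sqrt M$.
Hence each $U$ accounts for a volume of at most $e^M(2\pi)^{M/2}\eps^{M-k}\le e^{2M-b(M-k)}$.
The total is at most $e^{3M+k(b+L)-bM}\le e^{-M}$.
\end{proof}

For $\Mon$ we have $L=0$.
For $\C$ we have $L=n\ln(3/2)$, which gives the left inequality of~\eqref{eq_main}.

\paragraph{Arbitrary functions.}
Our main result is the following. Its proof is completed at the end of Section~\ref{sec_approx}.

\begin{theorem}\label{thm_upper}
For every $\gamma>0$ there is a constant $c_\gamma$ such that all $n\ge2$, $\eps\in(0,1)$ and $f:\{0,1\}^n\to[0,1]$ satisfy
\[
  \lc_\C^\eps(f)\le\Big((1+\gamma)(1-e^{-\beta})+c_\gamma\frac{\ln^2n}{n}\Big)2^n .
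\]
\end{theorem}

Since $\gamma$ is arbitrary, comparison with Proposition~\ref{thm_lower} yields the following.

\begin{corollary}
Let $\eps=\eps(n)\le1/100$, and let $k_n$ be the maximum of $\lc_\C^\eps(f)$ over all $f:\{0,1\}^n\to[0,1]$.
\begin{enumerate}
\item If $\ln(1/\eps)/\ln^2n\to\infty$ and $\beta\to0$, then $k_n=(1+o(1))\beta2^n$.
\item If $\ln(1/\eps)\ge\ln^2n$, then $k_n=\Theta(\min\{1,\beta\}2^n)$.
\item If $\eps$ is fixed, then $k_n=\Omega(2^n/n)$ and $k_n=O(2^n\ln^2n/n)$.
\item We have $k_n/2^n\to0$ if and only if $\beta\to0$, and $k_n/2^n\to1$ if and only if $\beta\to\infty$.
\end{enumerate}
The same estimates hold for a random function with probability at least $1-e^{-M}$.
\end{corollary}

Theorem~\ref{thm_upper} also provides exact linearizations with few large weights, which is the other variant proposed in~\cite{Walter}.
Indeed, the remaining error is a combination of indicators of single points with weights in $[-\eps,\eps]$.

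\paragraph{Inner products.}
For $\psi\in V_\nu$ we define
\[
  S(\psi):=\sum_{g\in\C_\nu}\ip{g}{\psi}^2 .
\]
The first fact is that few terms of this sum can be large.

\begin{proposition}\label{thm_few}
Let $S(\psi)\le1$.
Then $\ip g\psi^2\le(2/3)^\nu$ for all $g\in\C_\nu$.
For each integer $j\ge1$, at most $2^{2j+1}\sum_{i\le j}\binom\nu i$ products satisfy $\ip g\psi^2\ge2^{-j}(2/3)^\nu$.
\end{proposition}

\begin{proof}
A product selects one of the factors $1-x_i$, $x_i$, $1$ for each $i$.
Let $\Delta(g,g')$ count the $i$ for which $g$ and $g'$ select different factors.
The vector $(\ip g\psi)_g$ has norm at most $1$ and lies in the $\nu$-th tensor power of the plane $(1,1,-1)^\perp\subseteq\R^3$.
The orthogonal projection onto this plane has diagonal entries $2/3$ and other entries $\pm1/3$.
Hence the projection $\Pi$ onto the tensor power satisfies $|\Pi_{g,g'}|=(2/3)^\nu2^{-\Delta(g,g')}$.

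Consider $r$ products with pairwise distances greater than $j$.
Let $s$ be the vector that carries the signs of their inner products with $\psi$ and is zero elsewhere.
Summing over these products, we obtain
\[
  \Big(\sum|\ip g\psi|\Big)^2\le\|\Pi s\|^2\le(2/3)^\nu\big(r+r(r-1)2^{-j-1}\big).
\]
The case $r=1$ is the first claim.
If all $r$ products satisfy the inequality in the second claim, then $r^22^{-j}\le r+r^22^{-j-1}$, so $r\le2^{j+1}$.
Take a maximal such collection. Every product to be counted is within distance $j$ of one of its members, and a ball of radius $j$ has at most $2^j\sum_{i\le j}\binom\nu i$ elements.
\end{proof}

The eigenvalues of the quadratic form $S$ range from $1$ to $3^\nu$.
The second fact identifies subspaces on which $S$ is much better conditioned.
We call $|x|=\sum_ix_i$ the \emph{level} of $x$.

\begin{proposition}\label{thm_band}
Let $\psi\in V_\nu\setminus\{0\}$ be supported on the levels $a,\dots,a+j$ and orthogonal to all polynomials of degree less than $a$.
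Then
\[
  (\nu+1)^{-5j}\le\frac{S(\psi)}{2^\nu(3/4)^a\|\psi\|^2}\le(\nu+1)^{5j}.
\]
\end{proposition}

\begin{proof}
Taking tensor powers of the identity $y_0^2+y_1^2+(y_0+y_1)^2=2(y_0+\frac12y_1)^2+\frac32y_1^2$ gives
\begin{equation}\label{eq_squares}
  S(\psi)=2^\nu\sum_x(3/4)^{|x|}\varphi(x)^2,\qquad\text{where}\quad\varphi(x):=\sum_{y\ge x}2^{|x|-|y|}\psi(y).
\end{equation}
The inverse transformation is $\psi(x)=\sum_{y\ge x}(-2)^{|x|-|y|}\varphi(y)$.

Clearly $\varphi$ vanishes above level $a+j$.
Now let $|x|<a-j$, and choose a univariate polynomial $p$ of degree at most $j$ with $p(i)=2^{|x|-i}$ for $i=a,\dots,a+j$.
Then $\varphi(x)$ is the inner product of $\psi$ with $y\mapsto p(|y|)\prod_{i:x_i=1}y_i$.
This polynomial has degree less than $a$, so $\varphi(x)=0$.

We may therefore restrict both transformations to the levels $a-j,\dots,a+j$.
The restricted matrices have entries in $[-1,1]$ and at most $(\nu+1)^{2j}$ nonzeros in each row and column.
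Thus their operator norms are at most $(\nu+1)^{2j}$.
On these levels, $(3/4)^{|x|}$ is within a factor $(4/3)^j\le(\nu+1)^j$ of $(3/4)^a$, and the claim follows from~\eqref{eq_squares}.
\end{proof}

\section{A frame of products}\label{sec_frame}

\paragraph{Spread frames.}
By a \emph{frame} of a Euclidean space $E$ we mean vectors $a_1,\dots,a_N\in E$ with $\sum_i\ip{a_i}{v}^2=\|v\|^2$ for all $v\in E$.
This implies $\sum_i\|a_i\|^2=\dim E$.
Suppose that $\dim E\le M$, and put $\zeta:=M/(n^2N)$.
The frame is \emph{$\kappa$-spread} if there is a number $\ell\ge\zeta$ such that
\begin{enumerate}
\item $\|a_i\|^2\le\ell$ for all $i$, and
\item for each $v\in E$ with $\|v\|\le1$, at most $e^{-\kappa n}/\ell$ indices satisfy $\ip{a_i}{v}^2>\zeta n^{-14}$.
\end{enumerate}
The orthogonal projection of a $\kappa$-spread frame onto a subspace is a $\kappa$-spread frame of that subspace.

\paragraph{Construction.}
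We show that products form a spread frame once we discard a small subspace and distort the norm by a quasi-polynomial factor.

\begin{proposition}\label{thm_frame}
Fix $\kappa\in(0,\ln\frac32)$.
For large $n$ there are a subspace $U\subseteq V_n$ spanned by at most $M/n$ products, a number $K=e^{O(\ln^2n)}$ and a linear map $T:V_n\to U^\perp$ with the following properties.
\begin{enumerate}
\item All $f\in V_n$ satisfy $K^{-1}\operatorname{dist}(f,U)\le\|Tf\|\le K\operatorname{dist}(f,U)$.
\item $U^\perp$ has a $\kappa$-spread frame consisting of multiples of vectors $Tg$ with $g\in\C_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta>0$ be a small constant depending on $\kappa$, and put
\[
  \nu:=\lfloor(1-\delta)n\rfloor,\qquad d:=\lfloor(\tfrac12-\tfrac\delta4)n\rfloor,\qquad t:=\lceil\tfrac{10}\delta\ln n\rceil .
\]
The point of this choice is that $d$ lies well below $n/2$ and well above $\nu/2$.
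For large $n$ we have $\binom n{i-1}\le(1-\frac\delta2)\binom ni$ if $i\le d$, and $\binom\nu{i+1}\le(1-\frac\delta2)\binom\nu i$ if $i\ge d$.
Consequently,
\begin{equation}\label{eq_tails}
  \sum_{i<d-t}\binom ni\le n^{-4}\binom nd\qquad\text{and}\qquad\sum_{i>d+t}\binom\nu i\le n^{-4}\binom\nu d .
\end{equation}

\emph{The subcubes.}
Choose $p:=\lceil nM/\binom nd\rceil$ \emph{centers} in $\{0,1\}^n$ such that every point has Hamming distance exactly $d$ from some center.
Choose $q:=\lceil n\binom nd/\binom\nu d\rceil$ sets of $\nu$ coordinates such that every set of $d$ coordinates lies in one of them.
In both cases, independent uniform choices miss a given object with probability at most $e^{-n}<2^{-n}$, so suitable choices exist.

For each center and each chosen set, take the subcube $Q$ through the center whose free coordinates form that set.
These $pq$ subcubes, counted with repetition, cover $\{0,1\}^n$.
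Moreover,
\begin{equation}\label{eq_counts}
  p\binom nd\le2nM,\qquad pq\binom\nu d\le4n^2M,\qquad 2^{n-\nu}\le pq\le2^{2\delta n}.
\end{equation}
The last bound uses $\binom\nu d\ge2^{(1-\delta-O(\delta^2))n}$.
The \emph{band} of $Q$ consists of those points of $Q$ whose distance from its center lies in $[d-t,d+t]$.
The bands have total size at most $pq(2t+1)n^t\binom\nu d\le n^{t+3}M$.

\emph{The subspace.}
Let $W$ consist of
\begin{itemize}
\item the points at distance less than $d-t$ from some center,
\item the points of some $Q$ at distance more than $d+t$ from the center of $Q$, and
\item the points that lie in more than $n^{t+5}$ bands.
\end{itemize}
By~\eqref{eq_tails} and~\eqref{eq_counts}, $|W|\le2M/n^3+4M/n^2+M/n^2$.
Put $a:=\nu-d-t$.
Let $U$ be spanned by the indicators of the points of $W$ and, for each $Q$, by the indicator of $Q$ times each monomial of degree less than $a$ in the free variables of $Q$.
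All these functions are products.
The second kind contributes $pq\sum_{i>d+t}\binom\nu i\le4M/n^2$ of them, so the total is at most $M/n$.

\emph{The map.}
Let $g_1,\dots,g_N$, with $N=pq\,3^\nu$, list for each $Q$ the indicators of all subcubes of $Q$.
Consider $\psi\in U^\perp$.
Identify each $Q$ with $\{0,1\}^\nu$ so that its center becomes the all-ones vector.
Then $\psi|_Q$ is supported on the band, that is, on the levels $a,\dots,a+2t$.
It is also orthogonal to all polynomials of degree less than $a$.
Furthermore,
\[
  \sum_{i=1}^N\ip{g_i}\psi^2=\sum_QS(\psi|_Q)\qquad\text{and}\qquad\|\psi\|^2\le\sum_Q\|\psi|_Q\|^2\le n^{t+5}\|\psi\|^2 .
\]
Let $P$ be the orthogonal projection onto $U^\perp$, and let $A:=\sum_i(Pg_i)(Pg_i)^\top$ act on $U^\perp$.
By Proposition~\ref{thm_band}, the eigenvalues of $A$ lie in $[K^{-2}\lambda_0,K^2\lambda_0]$, where $\lambda_0:=2^\nu(3/4)^a$ and $K=n^{O(t)}$.
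Hence $T:=\sqrt{\lambda_0}\,A^{-1/2}P$ has the first property, and the vectors $a_i:=A^{-1/2}Pg_i$ form a frame of $U^\perp$.

\emph{The frame is spread.}
Take $\ell:=(2/3)^\nu$, which is at least $\zeta$ because $pq\ge2^{n-\nu}$.
For $v\in U^\perp$ with $\|v\|\le1$ put $\psi:=A^{-1/2}v$.
Then $\ip{a_i}v=\ip{g_i}\psi$, and therefore $S(\psi|_Q)\le1$ for every $Q$.
Since $v$ is arbitrary, the first claim of Proposition~\ref{thm_few} gives $\|a_i\|^2\le\ell$.

By~\eqref{eq_counts} we have $\zeta n^{-14}\ge2^{-2\delta n}\ell$ for large $n$.
We apply the second claim of Proposition~\ref{thm_few} to each $Q$ with $j=\lceil2\delta n\rceil$.
This bounds the number of indices with $\ip{a_i}v^2>\zeta n^{-14}$ by $2^{(6\delta+H_2(2\delta)+o(1))n}$, where $H_2$ is the binary entropy function.
As $\kappa<\ln\frac32$, this is at most $e^{-\kappa n}/\ell$ if $\delta$ is small enough.
\end{proof}

\section{Approximation in spread frames}\label{sec_approx}

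Given a frame of $E$, let $\size(w)$ be the least number of frame vectors whose span contains $w$.
Let $\size_\varrho(w)$ be the minimum of $\size(w')$ over all $w'$ with $\|w-w'\|\le\varrho$.
Both numbers are at most $\dim E$.

For a random vector $Y$ in a Euclidean space, $D(Y)$ denotes the relative entropy of its law with respect to the standard Gaussian measure of that space.
Besides the chain rule and Pinsker's inequality, we use two known results.
The first is the entropy form of the geometric Brascamp--Lieb inequality (see~\cite{CC} and~\cite[Section~3.4]{Lehec}).
If orthogonal projections $P_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iP_i=\mathrm{id}$, then
\begin{equation}\label{eq_bl}
  \sum_ic_iD(P_iY)\le D(Y),
\end{equation}
where $P_iY$ is regarded as a random vector in the range of $P_i$.
The second is the Donsker--Varadhan formula (see~\cite[equation~(2)]{Lehec}), applied to mutual information.
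If $u'$ has the law of $u$ and is independent of $Y$, and if $F(u,Y)$ is integrable, then
\begin{equation}\label{eq_dv}
  I(u;Y)\ge\Ex F(u,Y)-\ln\Ex e^{F(u',Y)} .
\end{equation}

\paragraph{Sparse corrections.}
A vector with small relative entropy can be made exactly Gaussian by adding a short combination of frame vectors.
For an orthonormal basis this is Marton's inequality~\cite{Marton}, up to the constant.
The telescoping in the proof follows the idea of Otto and Villani~\cite{OV}.

\begin{proposition}\label{thm_transport}
Consider a frame of an $m$-dimensional space $E$ and a random vector $Y$ in $E$ with $D(Y)<\infty$.
Then $Y$ can be coupled with a standard Gaussian vector $Z$ such that $\Ex\size(Y-Z)\le\sqrt{2mD(Y)}$.
\end{proposition}

\begin{proof}
We may assume that $m\ge1$ and that all $a_i$ are nonzero.
Let $P_i$ be the projection onto $a_i^\perp$.
Then $\sum_i\|a_i\|^2P_i=(m-1)\,\mathrm{id}$ and $\sum_i\|a_i\|^2=m$.
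By~\eqref{eq_bl}, some $i$ satisfies
\[
  \Delta:=D(Y)-D(P_iY)\ge D(Y)/m .
\]
For $m=1$ this is trivial.
By the chain rule, $\Delta$ is the expected relative entropy of the coordinate of $Y$ along $a_i$, conditioned on $P_iY$.

Conditionally on $P_iY$, replace this coordinate by a standard Gaussian one, using a maximal coupling.
The resulting vector $Y'$ has $D(Y')=D(Y)-\Delta$, and $Y'-Y$ is a multiple of $a_i$.
The inequalities of Pinsker and Jensen give
\[
  \Pr[Y'\ne Y]\le\sqrt{\Delta/2}\le\sqrt{2m}\,\big(\sqrt{D(Y)}-\sqrt{D(Y')}\big).
\]
The second step holds because, for $D(Y)>0$, the difference of the roots is at least $\Delta/(2\sqrt{D(Y)})\ge\sqrt\Delta/(2\sqrt m)$.

Repeat this operation indefinitely.
The expected number of steps that change the vector is at most $\sqrt{2mD(Y)}$.
Thus the sequence is almost surely eventually constant.
Its relative entropies tend to $0$, so its limit $Z$ is standard Gaussian.
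\end{proof}

\paragraph{Sums of random frame vectors.}
Fix $\kappa\in(0,\frac12)$ and $\xi\in(0,\frac14)$, and put
\[
  k:=\lfloor M/n^2\rfloor,\qquad\tau:=\sqrt{2(1-2\xi)\kappa n}\le\sqrt n .
\]
From now on, $n$ is large in terms of $\kappa$ and $\xi$ only.
For a $\kappa$-spread frame of an $m$-dimensional space $E$, let $r_i:=\max\{\|a_i\|,\sqrt\zeta\}$ and $\mu:=\sum_ir_i^2$.
Then
\begin{equation}\label{eq_mu}
  M/n^2\le\mu\le m+M/n^2 .
\end{equation}
Draw an index $i$ with probability $r_i^2/\mu$, and let $u:=\pm a_i/r_i$ with a uniform random sign.
We have $\|u\|\le1$ and $\Ex\|u\|^2=m/\mu$.
Since $\zeta\le r_i^2\le\ell$, every $v\in E$ with $\|v\|\le1$ satisfies
\begin{equation}\label{eq_u}
  \Ex\ip uv^2=\|v\|^2/\mu\qquad\text{and}\qquad k\Pr\big[|\ip uv|>n^{-7}\big]\le e^{-\kappa n}.
\end{equation}

\begin{proposition}\label{thm_batch}
Let $Z$ be standard Gaussian in $E$, let $u_1,\dots,u_k$ be copies of $u$, and assume that all of these are independent.
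With $\sigma^2:=1+k\tau^2/\mu$ we have
\[
  D\big((Z+\tau u_1+\dots+\tau u_k)/\sigma\big)\le3Mn^{-12}.
\]
\end{proposition}

\begin{proof}
Put $Y_j:=Z+\tau(u_1+\dots+u_j)$ and $\sigma_j^2:=1+j\tau^2/\mu$.
The vector $Y_j$ is centered with covariance $\sigma_j^2\,\mathrm{id}$.
Thus $D_j:=D(Y_j/\sigma_j)$ equals $\frac m2\ln(2\pi e\sigma_j^2)$ minus the differential entropy of $Y_j$.
The differential entropies of $Y_j$ and $Y_{j-1}$ differ by $I(u_j;Y_j)$.
Hence $D_0=0$ and
\begin{equation}\label{eq_increment}
  D_j-D_{j-1}\le\frac{m\tau^2}{2\mu\sigma_{j-1}^2}-I(u_j;Y_j).
\end{equation}
It suffices to bound the right-hand side by $3n^{-10}$ for each $j\le k$.

We first bound a truncated moment generating function.
Let $i\le k$, $\|v\|\le1$ and $0\le s\le\tau$.
Let $\mathcal A$ be the event that $|\ip{u_l}v|\le n^{-7}$ for all $l\le i$.
We claim that
\begin{equation}\label{eq_mgf}
  \Pr[\mathcal A]\ge1-e^{-\kappa n}\qquad\text{and}\qquad\Ex\big[e^{s\ip v{Y_i}}\mathbf 1_{\mathcal A}\big]\le\exp\big(\tfrac12s^2\sigma_i^2\|v\|^2+n^{-10}\big).
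\end{equation}
The first part follows from~\eqref{eq_u}.
In the second part the expectation factorizes, and $Z$ contributes $e^{s^2\|v\|^2/2}$.
The variable $X:=s\tau\ip{u_l}v$ is symmetric, and $|X|\le n^{-6}$ after the truncation.
Since $\cosh X\le1+\frac12X^2(1+X^2)$ in this range, $u_l$ contributes at most $\exp(\frac12(1+n^{-12})\Ex X^2)$.
The claim follows from $\Ex X^2=s^2\tau^2\|v\|^2/\mu\le n^2/\mu$ and $i\le\mu$.

Now fix $j$, put $\lambda:=\tau/\sigma_{j-1}^2$, and define
\[
  F_0(v,y):=\lambda\ip vy-\tfrac12\lambda\tau\|v\|^2,\qquad F:=\min\{F_0,(1-\xi)\kappa n\}.
\]
We estimate the two terms of~\eqref{eq_dv} for the pair $(u_j,Y_j)$.

For the second term, condition on $u'=v$ and use~\eqref{eq_mgf} with $i=j$ and $s=\lambda$.
Outside $\mathcal A$ we use $F\le(1-\xi)\kappa n$.
As $\lambda\tau=\lambda^2\sigma_{j-1}^2$, we get
\[
  \Ex e^{F(u',Y_j)}\le\exp\big(\tfrac12\lambda^2(\sigma_j^2-\sigma_{j-1}^2)+n^{-10}\big)+e^{-\xi\kappa n}.
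\]
Here $\lambda^2(\sigma_j^2-\sigma_{j-1}^2)\le n^2/\mu\le n^4/M$.
Thus $\ln\Ex e^{F(u',Y_j)}\le2n^{-10}$.

For the first term, write $F_0(u_j,Y_j)=R+\frac12\lambda\tau\|u_j\|^2$ with $R:=\lambda\ip{u_j}{Y_{j-1}}$.
Since $\Ex R=0$, we have $\Ex F_0(u_j,Y_j)=m\tau^2/(2\mu\sigma_{j-1}^2)$.
Since $\frac12\lambda\tau\le(1-2\xi)\kappa n$, passing from $F_0$ to $F$ loses at most $R\,\mathbf 1_{R>\xi\kappa n}$.
Condition on $u_j$ and use~\eqref{eq_mgf} with $i=j-1$ and $s=\xi\lambda/2$.
Markov's inequality and $\lambda^2\sigma_{j-1}^2\le2\kappa n$ give
\[
  \Pr[R>\xi\kappa n]\le e^{-\kappa n}+\exp\big(-\tfrac14\xi^2\kappa n+n^{-10}\big).
\]
Also $\Ex R^2\le n$, so by the Cauchy--Schwarz inequality the expected loss is at most $n^{-10}$.
Therefore~\eqref{eq_dv} bounds the right-hand side of~\eqref{eq_increment} by $3n^{-10}$.
\end{proof}

\paragraph{Gaussian vectors.}
The last two propositions split a Gaussian vector into a short combination of frame vectors and a slightly smaller Gaussian vector.
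The remainder is exactly Gaussian, so the step can be iterated.

\begin{proposition}\label{thm_gauss}
Consider a $\kappa$-spread frame of $E$, a standard Gaussian vector $Z$ in $E$, and a fixed $v\in E$ with $\|v\|\le\sqrt M/n^2$.
For every $\alpha>0$ and $\varrho:=n\sqrt M\,e^{-(1-4\xi)\kappa n\alpha}$ we have
\[
  \Ex\size_\varrho(Z+v)\le\Big(1-e^{-\alpha}+\frac1{\xi n}\Big)M .
\]
\end{proposition}

\begin{proof}
We may assume $e^{-\alpha}\ge1/(\xi n)$, since otherwise the bound exceeds $M$.
Put $q_j:=M+M/n^2-jk$, and let $J$ be minimal with $q_J\le e^{-\alpha}q_0$.
Then $q_j\ge M/(\xi n)$ for $j<J$.
It follows that $Jk\le M$, that $J\le2n^2$, and that
\begin{equation}\label{eq_stages}
  Jk\le(1-e^{-\alpha})M+2M/n^2 .
\end{equation}
As $D(Z+v)=\|v\|^2/2$, Proposition~\ref{thm_transport} provides a standard Gaussian vector $Z_0$ with $\Ex\size(Z+v-Z_0)\le M/n^2$.

We construct random subspaces $\{0\}=U_0\subseteq\dots\subseteq U_J\subseteq E$ and random vectors $Z_1,\dots,Z_J$ such that
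\begin{itemize}
\item $U_j$ is spanned by at most $jk$ frame vectors and $\dim U_j^\perp\le M-jk$, and
\item given $U_j$, the vector $Z_j$ is standard Gaussian in $U_j^\perp$.
\end{itemize}
Let $P_j$ be the projection onto $U_j^\perp$.
Condition on $U_j$ and apply Propositions~\ref{thm_batch} and~\ref{thm_transport} to the projected frame.
The Gaussian vector supplied by Proposition~\ref{thm_transport} has the same law as $Z_j$.
We can therefore take it to be $Z_j$ and sample the other variables of the coupling conditionally on it.
This yields
\begin{equation}\label{eq_step}
  \sigma^{(j)}Z_j=Z'+\tau(u_1+\dots+u_k)+P_jw_j .
\end{equation}
Here $Z'$ is standard Gaussian in $U_j^\perp$ and independent of the $k$ drawn indices, and $w_j\in E$ satisfies $\Ex\size(w_j)\le3Mn^{-6}$.
By~\eqref{eq_mu}, $(\sigma^{(j)})^2\ge1+k\tau^2/q_j$.

To obtain $U_{j+1}$, add the drawn frame vectors to $U_j$.
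Then add further frame vectors by a fixed rule until the dimension has grown by $k$ or all of $E$ is spanned.
With $Z_{j+1}:=P_{j+1}Z'$, both conditions hold for $j+1$.

Applying $P_J$ to~\eqref{eq_step} gives $\sigma^{(j)}P_JZ_j=P_JZ_{j+1}+P_Jw_j$.
With $\Sigma:=\prod_{j<J}\sigma^{(j)}$ we conclude that
\[
  Z_0-Z_J/\Sigma\in U_J+\operatorname{span}\{w_0,\dots,w_{J-1}\}.
\]
For $j<J$, both $k\tau^2/q_j$ and $k/q_j$ are at most $\xi$.
Hence
\[
  \ln\sigma^{(j)}\ge(1-\xi)\frac{\tau^2}2\cdot\frac k{q_j}\ge(1-\xi)^2\frac{\tau^2}2\ln\frac{q_j}{q_{j+1}}\ge(1-4\xi)\kappa n\ln\frac{q_j}{q_{j+1}},
\]
and summation gives $\ln\Sigma\ge(1-4\xi)\kappa n\alpha$.
Whenever $\|Z_J\|\le n\sqrt M$, we therefore have
\[
  \size_\varrho(Z+v)\le\size(Z+v-Z_0)+Jk+\sum_{j<J}\size(w_j).
\]
The opposite event has probability at most $n^{-2}$, and there we use the bound $M$.
By~\eqref{eq_stages}, the expectation is at most $(1-e^{-\alpha})M+5M/n^2$.
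\end{proof}

\paragraph{From Gaussian vectors to all functions.}
Writing $v=(Z+v)-Z$ handles an arbitrary vector, but doubles the number of terms.
We avoid this loss by sharing one vector $Z$ among many restrictions of $f$.

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Since $\lc_\C^\eps(f)\le2^n$, we may assume that $n$ is large.
Choose $\kappa<\ln\frac32$ and $\xi$ such that $(1+\gamma)(1-4\xi)\kappa>\ln\frac32$.
Let $j:=\lceil\log_2n\rceil$, $n':=n-j$ and $M':=2^{n'}$.
We use Propositions~\ref{thm_frame} and~\ref{thm_gauss} with $n'$ in place of $n$, and with
\[
  \alpha:=\frac{\ln(1/\eps)+\ln(2K^2n^4)}{(1-4\xi)\kappa n'}\le(1+\gamma)\beta+O\Big(\frac{\ln^2n}n\Big).
\]
This choice gives $2K^2n^2\varrho\le\eps\sqrt{M'}/n$.

For $y\in\{0,1\}^j$, let $f_y\in V_{n'}$ arise from $f$ by fixing the last $j$ variables to $y$.
The vector $v_y:=Tf_y/(Kn^2)$ has norm at most $\sqrt{M'}/n^2$.
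By linearity of expectation, some $z\in U^\perp$ satisfies
\begin{equation}\label{eq_shared}
  \size_\varrho(z)+\sum_y\size_\varrho(z+v_y)\le(2^j+1)\Big(1-e^{-\alpha}+\frac1{\xi n'}\Big)M' .
\end{equation}
The frame vectors are multiples of images of products under $T$.
Hence there are linear combinations $h$ and $h_y$ of products, whose total number of terms is bounded by~\eqref{eq_shared}, with
\[
  \|Th-Kn^2z\|\le Kn^2\varrho\qquad\text{and}\qquad\|Th_y-Kn^2z-Tf_y\|\le Kn^2\varrho .
\]
It follows that $f_y-h_y+h$ has distance at most $2K^2n^2\varrho\le\eps\sqrt{M'}/n$ from $U$.

We add the nearest element of $U$ to $h_y$, which costs at most $M'/n'$ products.
Afterwards, $|f_y-h_y+h|$ exceeds $\eps$ at no more than $M'/n^2$ points.
We correct $h_y$ at these points by means of their indicators.
If $\mathbf 1_y$ is the product indicating that the last $j$ variables equal $y$, then
\[
  f':=\sum_y\mathbf 1_y\,h_y-h
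\]
is pointwise within $\eps$ of $f$.
Since $2^j\ge n$, it is a linear combination of at most $(1-e^{-\alpha}+O(1/n))2^n$ products.
Finally, $s\mapsto1-e^{-s}$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, so
$1-e^{-\alpha}\le(1+\gamma)(1-e^{-\beta})+O(\ln^2n/n)$.
\end{proof}

\section{Open Problems}\label{sec_open}

\paragraph{Constant error.}
For fixed $\eps$, our bounds differ by a factor of order $\ln^2n$.
This factor is $\ln K$, the price of the distortion in Proposition~\ref{thm_frame}.
Do $O(2^n/n)$ products suffice?

\paragraph{Exponentially small error.}
For constant $\beta$, we only locate the worst-case value of $\lc_\C^\eps(f)/2^n$ asymptotically between $\beta/(1+\beta)$ and $1-e^{-\beta}$.
Our construction never revises a chosen product, and it may be necessary to do so in order to reach the lower value.

\paragraph{Algorithmic questions.}
Theorem~\ref{thm_upper} is an existence result, and we have not bounded the weights that it uses.
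Can a linearization of comparable size be computed in time polynomial in $2^n$ and $\ln(1/\eps)$?
The main obstacle in our proof is the coupling of Proposition~\ref{thm_transport}.

\end{document}
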